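\documentclass[reqno,a4paper,12pt]{amsart}

\numberwithin{equation}{section}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\def\R{{\mathbb R}}
\def\II{{\mathrm{II}}}
\def\Id{{\mathrm{Id}}}
\def\cE{{\mathcal E}}

\allowdisplaybreaks

\begin{document}

\title[Cheeger sets of Gaussian mixtures with a bottleneck]{Cheeger sets of Gaussian mixtures with a bottleneck: collinear and low-dimensional centers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\mu$ be a mixture of standard Gaussians on $\R^n$ with arbitrary weights and an arbitrary bounded set of centers. Suppose that the centers are collinear and that some half-space perpendicular to their line has Cheeger ratio at most $\frac12$. We determine the Cheeger constant of $\mu$, which is attained by such a half-space, and all Cheeger sets. If the centers span an affine space of dimension at most seven and the Cheeger constant is below an absolute threshold, we show that every Cheeger set is a cylinder over that space. For log-concave mixtures the cylinder property holds for all isoperimetric sets, whatever the dimension of the span.
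\end{abstract}

\maketitle

\section{Introduction and results}

Consider a probability measure $\mu$ on $\R^n$ with a smooth positive density $w$. The perimeter of a set $E$ with reduced boundary $\partial^*E$ is $P(E)=\int_{\partial^*E}w\,d\mathcal H^{n-1}$, and $P(E)=\infty$ if $E$ is not of locally finite perimeter. The Cheeger constant is
\[
h_\mu=\inf_{0<\mu(E)<1}\frac{P(E)}{\min\{\mu(E),1-\mu(E)\}},
\]
and the minimizers of this ratio are the Cheeger sets. Each of them is an isoperimetric set, that is, it has least perimeter among sets of its measure. Sets that differ by a null set are identified. Using the lower Minkowski content in place of $P$ gives the same constant and no additional minimizers \cite{ADG}.

We write $\gamma_n$ for the standard Gaussian measure, $\varphi$ and $\Phi$ for the density and the distribution function of $\gamma_1$, and $I=\varphi\circ\Phi^{-1}$. By a \emph{Gaussian mixture} we mean a measure
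\[
\mu=\nu*\gamma_n,
\]
where $\nu$ is a compactly supported probability measure other than a point mass. The points of $\operatorname{supp}\nu$ are the \emph{centers}, and $k$ denotes the dimension of their affine span. After a rigid motion this span is $\R^k\times\{0\}$, and
\[
\mu=\bar\mu\otimes\gamma_{n-k},\qquad \bar\mu=\nu*\gamma_k .
\]
A \emph{cylinder} is a set of the form $A\times\R^{n-k}$.

Ca\~nete, Miranda and Vittone \cite[Question 6]{CMV} asked whether half-spaces are isoperimetric for sums of Gaussians centered on a line, and the case of two equal summands was studied in \cite{BDLZ}. Cheeger constants of multimodal densities also govern stability in phase retrieval \cite{GR}. Liehr \cite{Liehr} recently solved the Cheeger problem for two centers: the Cheeger sets are half-spaces, and $h_\mu$ does not depend on $n$. His proof sorts competitors by their measures under the two components and is specific to that case.

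For a general mixture the corresponding question is whether Cheeger sets are cylinders, so that $h_\mu=h_{\bar\mu}$. In the language of clustering, it asks whether an optimal cut ignores the coordinates that carry only noise. General tensorization results do not decide this. Cheeger constants pass to products only up to a constant factor \cite{BH}, and the exact results of \cite{BM,Barthe,Yu} require the isoperimetric profile to touch a multiple of $I$ from above. In fact the statement fails for other measures. The density $\frac h2e^{-h|x|}$ has Cheeger constant $h$, but in its product with $\gamma_1$ the half-plane $\{x<\varepsilon y\}$ has measure $\frac12$ and perimeter
\[
\frac h2\sqrt{1+\varepsilon^2}\int e^{-h\varepsilon|y|}\,d\gamma_1(y)<\frac h2
\]
for small $\varepsilon>0$. This happens for every $h>0$.

\subsection{Main results}
Our first result concerns any number of collinear centers with arbitrary weights.

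\begin{theorem}\label{thm:line}
Let $\mu$ be a Gaussian mixture on $\R^n$ with centers on the $x_1$-axis. Put
\[
Q(t)=\int\Phi(t-z_1)\,d\nu(z),\qquad h=\min_{t\in\R}\frac{Q'(t)}{\min\{Q(t),1-Q(t)\}},
\]
and let $\mathcal O$ be the set of minimizers. Assume that $h\le\frac12$ or that $\mu$ is log-concave. Then $h_\mu=h$, and the Cheeger sets of $\mu$ are exactly the following sets and their complements:
\begin{enumerate}
\item the half-spaces $\{x_1<t\}$ with $t\in\mathcal O$;
\item the unions $\{x_1<t\}\cup\{x_1>t'\}$ with $t,t'\in\mathcal O$ and $Q(t)+1-Q(t')\le\frac12$.
\end{enumerate}
\end{theorem}

One always has $h<\sqrt{2/\pi}\approx0.8$, so the condition $h\le\frac12$ asks only for a mild bottleneck. For two equal components at distance $d$, it holds when $d\ge1.94$, while log-concavity holds when $d\le2$.

For centers that are not collinear one cannot expect a formula for the optimal cut. A strong enough bottleneck still forces it to be a cylinder.

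\begin{theorem}\label{thm:span}
There is an absolute constant $c_0>0$ with the following property. If $\mu$ is a Gaussian mixture on $\R^n$ with $k\le7$ and $h_\mu\le c_0$, then every Cheeger set of $\mu$ is a cylinder over a Cheeger set of $\bar\mu$. In particular, $h_\mu=h_{\bar\mu}$.
\end{theorem}

The threshold is independent of $n$, of the weights, and of the number and position of the centers. The condition $k\le7$ holds for every mixture of at most eight Gaussians. If a slab of width $d$ contains no center and has $\nu$-mass at least $p$ on either side, then its middle hyperplane gives $h_\mu\le2\varphi(d/2)/p$. Thus the bottleneck condition holds whenever the centers fall into two sufficiently separated groups.

In the opposite regime we can treat all volumes and all $k$.

\begin{theorem}\label{thm:lc}
Let $\mu$ be a log-concave Gaussian mixture on $\R^n$, for instance one whose set of centers has diameter at most $2$. Then every isoperimetric set of $\mu$ is a cylinder. In particular, $h_\mu=h_{\bar\mu}$.
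\end{theorem}

Half-lines are isoperimetric for log-concave measures on $\R$ \cite{Bob96}. Theorem~\ref{thm:lc} therefore answers the question of \cite{CMV} affirmatively for log-concave sums.

These theorems do not cover every mixture. For $k=1$ we do not settle the mixtures with three or more centers that are not log-concave and have $h>\frac12$. The constant $c_0$ comes from a compactness argument and is not explicit, and the restriction $k\le7$ comes from Bernstein's theorem. In all cases we have the following estimate.

\begin{proposition}\label{prop:all}
Every Gaussian mixture satisfies $h_{\bar\mu}/(1+\frac12h_{\bar\mu}^2)\le h_\mu\le h_{\bar\mu}$.
\end{proposition}

\subsection{Outline and proof approach}
Symmetrization reduces all statements to subgraphs in $\R^{k+1}$. In Section~\ref{sec:iso} we show that certain isoperimetric inequalities pass from the horizontal sections of a set to the set itself. This step is the proof by Bakry and Ledoux \cite{BL} of Bobkov's inequality \cite{Bob97}, with the equation $II''=-1$ relaxed to an inequality. It does not apply to Cheeger's inequality, because $\min\{s,1-s\}$ has a concave corner. In Section~\ref{sec:line} we remove the corner when $k=1$, in a way that depends on the competitor. Section~\ref{sec:proofs} contains the proofs of Theorem~\ref{thm:line} and Theorem~\ref{thm:lc}. The latter tests stability with infinitesimal translations, as is done for the Gaussian measure and its log-concave perturbations in \cite{MR,Rosales,Heilman,MN}. Mixtures are log-convex perturbations, and a different combination of test functions is needed. In Section~\ref{sec:span} we prove Theorem~\ref{thm:span} by following an unstable direction to finite amplitude.

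\section{Isoperimetric inequalities}\label{sec:iso}

\subsection{Preliminaries}
Let $e^{-V}$ be the density of $\bar\mu$, and let $\nu_x$ be the probability measure proportional to $e^{-|x-z|^2/2}\,d\nu(z)$. Differentiation gives
\begin{equation}\label{eq:hess}
\nabla V(x)=x-\int z\,d\nu_x(z),\qquad \nabla^2V(x)=\Id-\Gamma(x),
\end{equation}
where $\Gamma(x)$ is the covariance matrix of $\nu_x$. It is positive definite because the centers span $\R^k$. The mixture is log-concave if and only if $\Gamma\le\Id$, which holds if the set of centers has diameter at most $2$.

Cheeger sets exist, and hence $h_\mu>0$. Indeed, the Gaussian isoperimetric inequality gives $P(E)\ge\int I(\gamma_n(E-z))\,d\nu(z)$. If $\mu(E_j)\to0$, then $\gamma_n(E_j-z)\to0$ uniformly on $\operatorname{supp}\nu$, and so $P(E_j)/\mu(E_j)\to\infty$. The measures of a minimizing sequence therefore stay away from $0$ and $1$, and compactness for sets of finite perimeter yields a minimizer.

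Let $n>k$ and $E\subset\R^k\times\R^{n-k}$. Write $f(x)$ for the Gaussian measure of the fiber of $E$ over $x$, and put
\[
E^*=\{(x,y)\in\R^k\times\R:\Phi(y)<f(x)\}.
\]
We call sets of this form \emph{subgraphs}. Ehrhard's symmetrization theorem for product spaces (see \cite{Ros} and \cite[Lemma 2.1]{Yu}) states that, with respect to $\bar\mu\otimes\gamma_1$, the set $E^*$ has measure $\mu(E)$ and perimeter at most $P(E)$. Clearly $E$ is a cylinder if and only if $E^*$ is. Moreover, every subset of $\R^{k+1}$ lifts to $\R^n$ with the same measure and perimeter. This proves the following reduction.

\begin{lemma}\label{lma:sym}
If $n>k$, then $h_\mu=h_{\bar\mu\otimes\gamma_1}$. If $E$ is an isoperimetric set, respectively a Cheeger set, that is not a cylinder, then so is $E^*$.
\end{lemma}

For $n=k$ every set is a cylinder. From now on we therefore take $n=k+1$ and write points as $(x,y)$. For a set $E$ of finite perimeter, $\sigma$ is the weighted area measure on $\partial^*E$, $N=(N_x,N_y)$ is the outer unit normal, and $E_y=\{x:(x,y)\in E\}$. Perimeters of subsets of $\R^k$ refer to $\bar\mu$.

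\subsection{From sections to sets}
An \emph{arc} is a function $G(s)=aI((e-s)/a)$ on an interval $[e-a,e]$, extended by $-\infty$. In the interior of its interval it solves $GG''=-1$. For $h>0$ put
\[
T(s)=h\min\{s,1-s\},\qquad s\in\R .
\]

\begin{definition}
A continuous function $K:\R\to\R$ is a \emph{barrier} if there are $0<s_-<s_+<1$ with $\frac12\in[s_-,s_+]$ such that $K$ coincides with an arc on $[s_-,s_+]$ and with $T$ elsewhere, and $K'$ has no downward jump at $s_\pm$.
\end{definition}

\begin{proposition}\label{prop:transfer}
Let $K$ be a barrier, let $E\subset\R^{k+1}$ have finite perimeter, and put $g(y)=\bar\mu(E_y)$. If $P(E_y)\ge K(g(y))$ for almost every $y$, then
\[
P(E)\ge K(\mu(E)).
\]
The inequality is strict unless $g$ is almost everywhere constant.
\end{proposition}

\begin{proof}
By slicing, the projection of $(|N_x|,-N_y)\sigma$ to the $y$-axis is the vector measure $(P(E_y)\gamma_1,\varphi\,Dg)$. Hence $(K(g)\gamma_1,\varphi\,Dg)$ has total variation at most $P(E)$. This settles the case of constant $g$, which we now exclude.

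Let $S_t$ be the Ornstein--Uhlenbeck semigroup, with generator $\mathcal L=\partial_y^2-y\partial_y$. For $t>0$ the function $g_t=S_tg$ is smooth and nonconstant, has bounded derivatives in $y$, and takes values in $(0,1)$. Put
\[
U_t=(K(g_t),g_t'),\qquad B(t)=\int|U_t|\,d\gamma_1 .
\]
The operator $S_t$ is a contraction from finite vector measures to $L^1(\gamma_1)$, and $g_t'=e^{-t}S_t(\varphi\,Dg)$. Since $K(g_t)-S_t(K(g))\to0$ in $L^1(\gamma_1)$ as $t\to0$, we get
\[
\limsup_{t\to0}B(t)\le P(E),\qquad \lim_{t\to\infty}B(t)=K(\mu(E)).
\]

Suppose for a moment that $K$ is smooth. Then $(\mathcal L-\partial_t)U_t=(K''g_t'^2,g_t')$, with $K$ and its derivatives evaluated at $g_t$. Therefore
\begin{equation}\label{eq:BL}
(\mathcal L-\partial_t)|U_t|=R_t:=\frac{(Kg_t''-K'g_t'^2)^2}{|U_t|^3}+\frac{(1+KK'')g_t'^2}{|U_t|}.
\end{equation}
We apply this to the mollifications $K_\varepsilon$ of $K$ by an even kernel. As a distribution, $K''\ge-\mathbf 1_{[s_-,s_+]}/K$, so $1+K_\varepsilon K_\varepsilon''\ge-o(1)$ uniformly on $[0,1]$. Also $K_\varepsilon\to K$ uniformly, and locally in $C^2$ away from $s_\pm$. Since $|U_t|$ is Lipschitz in $y$, the term $\mathcal L|U_t|$ integrates to zero. Integrating \eqref{eq:BL} over compact time intervals and using Fatou's lemma, we obtain
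\[
P(E)-K(\mu(E))\ge\int_0^\infty\int_{\{g_t\ne s_\pm\}}R_t\,d\gamma_1\,dt\ge0 .
\]

Suppose that the inner integral vanishes for some $t$. Then $g_t'=0$ wherever $g_t\notin[s_-,s_+]$, so the nonconstant function $g_t$ takes all its values in $[s_-,s_+]$. The continuous function $g_t'/K(g_t)$ is locally constant on $\{s_-<g_t<s_+\}$ and zero elsewhere. It is therefore constant. As $g_t$ is bounded and $K$ is positive on $[s_-,s_+]$, this constant is zero, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Cylinders give the upper bound. For the lower bound let $h=h_{\bar\mu}$ and $\beta(h)=2\varphi(h)+h(2\Phi(h)-1)$. The arc symmetric about $\frac12$ with $a=h/\beta(h)$ is tangent to $T$ at $s_\pm=\frac12\pm a(\Phi(h)-\frac12)$. It defines a concave barrier $K\le T$, to which Proposition~\ref{prop:transfer} applies for every $E$. By concavity, $h_\mu\ge2K(\frac12)=h\beta(0)/\beta(h)$. Finally, $\beta'(0)=0$ and $\beta''=2\varphi\le\beta(0)$ give $\beta(h)\le\beta(0)(1+\frac12h^2)$.
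\end{proof}

\section{Barriers on the line}\label{sec:line}

In this section $k=1$, the quantities $Q$ and $h$ are those of Theorem~\ref{thm:line}, and $J=Q'\circ Q^{-1}$, with $J(0)=J(1)=0$. By the definition of $h$ and by \eqref{eq:hess},
\begin{equation}\label{eq:J}
J\ge T,\qquad JJ''=-V''\circ Q^{-1}\ge-1\qquad\text{on }(0,1).
\end{equation}
We identify $\R$ with $(0,1)$ through $Q$. Then $\bar\mu(A)$ becomes the Lebesgue measure $|A|$. A set of finite perimeter has locally finite boundary in $(0,1)$, and $P(A)=\sum_{s\in\partial A}J(s)$. If $f$ has locally bounded variation and vanishes near $\frac12$, then Fubini's theorem gives
\begin{equation}\label{eq:hardy}
\int J\,|Df|\ge\int T\,|Df|\ge h\int_0^1|f|\,ds .
\end{equation}
The formula $h_{\bar\mu}=h$ in the next lemma is due to Bobkov and Houdr\'e \cite{BH}.

\begin{lemma}\label{lma:1d}
Every $A\subset(0,1)$ satisfies $P(A)\ge T(|A|)$, so that $h_{\bar\mu}=h$. The Cheeger sets of $\bar\mu$ are those listed in Theorem~\ref{thm:line}.
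\end{lemma}

\begin{proof}
If $\frac12\in\partial A$, then $P(A)\ge J(\frac12)\ge\frac h2\ge T(|A|)$. Equality holds exactly when $\frac12$ is the only boundary point and $J(\frac12)=\frac h2$. Otherwise we may assume, after taking the complement, that $A$ misses a neighborhood of $\frac12$. Then \eqref{eq:hardy} gives $P(A)\ge h|A|\ge T(|A|)$. Equality holds exactly when $|A|\le\frac12$, $J=T$ on $\partial A$, and $A$ has at most one boundary point on each side of $\frac12$.
\end{proof}

\emph{For the rest of this section we assume $h\le\frac12$.} As $\Phi/\varphi$ is increasing,
\begin{equation}\label{eq:mills}
\Phi(h)/\varphi(h)\le\Phi(\tfrac12)/\varphi(\tfrac12)=1.96\ldots<2 .
\end{equation}
For $\lambda\in[-h,h]$ let $G_\lambda$ be the arc with parameters
\[
a(\lambda)=\frac h{2\varphi(\lambda)},\qquad e(\lambda)=\frac12+a(\lambda)\Phi(\lambda).
\]
At the point $s=e-a\Phi(\xi)$ it has value $a\varphi(\xi)$ and slope $\xi$. In particular, $G_\lambda(\frac12)=\frac h2$, $G_\lambda'(\frac12)=\lambda$ and $G_{-\lambda}(s)=G_\lambda(1-s)$. By \eqref{eq:mills} and this symmetry, both ends of the arc lie in $(0,1)$. Since $G_\lambda-T$ is concave on each side of $\frac12$, the function
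\[
K_\lambda=\max\{G_\lambda,T\}
\]
is a barrier, and it is Lipschitz in $(\lambda,s)$. For $s\le\frac12$ concavity also gives
\begin{equation}\label{eq:left}
K_h(s)=T(s),\qquad K_\lambda'(s-)\ge-h,\qquad K_\lambda(s)\le h(1-s).
\end{equation}
The mirror statements for $s\ge\frac12$ follow from $K_{-\lambda}(s)=K_\lambda(1-s)$.

Let $\Psi(\xi)=\varphi(\xi)+\xi\Phi(\xi)$, which is positive and increasing. From $a'=\lambda a$ and $e'=a\Psi(\lambda)$ we obtain
\begin{equation}\label{eq:dlambda}
\partial_\lambda G_\lambda(s)=a\bigl(\lambda\Psi(\xi)-\xi\Psi(\lambda)\bigr),\qquad \xi=G_\lambda'(s).
\end{equation}
Because $(\xi/\Psi)'=\varphi/\Psi^2>0$, this has the sign of $s-\frac12$. Hence $K_\lambda(s)$ is monotone in $\lambda$ for each $s$.

We say that $\lambda\in[-h,h]$ \emph{fits} a set $A$ if $P(A)\ge K_\lambda(|A|)$. The aim of this section is the following statement.

\begin{proposition}\label{prop:chain}
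For every nested family of sets of finite perimeter in $(0,1)$, there is one $\lambda\in[-h,h]$ that fits all its members.
\end{proposition}

The proof rests on two lemmas. The first treats half-lines.

\begin{lemma}\label{lma:tangent}
There is $\lambda_0\in[-h,h]$ such that $J\ge K_{\lambda_0}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Choose $\theta\le1$ so that $\tilde J=\theta J$ has value $\frac h2$ at $\frac12$. Then $\tilde J\tilde J''\ge-1$ by \eqref{eq:J}. Let $\lambda_0$ be the point of $[-h,h]$ nearest to $\tilde J'(\frac12)$. Where $\tilde J$ and $G_{\lambda_0}$ are both positive, their difference $D=\tilde J-G_{\lambda_0}$ satisfies
\[
D''\ge D/(\tilde JG_{\lambda_0}),\qquad D(\tfrac12)=0 .
\]
The coefficient of $D$ is positive. Thus $D\ge0$ to the right of $\frac12$ if $D'(\frac12)\ge0$, and to the left if $D'(\frac12)\le0$. If $D'(\frac12)>0$, then $\lambda_0=h$, and on the left $K_{\lambda_0}=T\le J$. The case $D'(\frac12)<0$ is symmetric.
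\end{proof}

The second lemma shows that the family of barriers survives a change of volume at cost $h$ per unit.

\begin{lemma}\label{lma:shift}
For all $\lambda\in[-h,h]$ and $\tau\in\R$ there is $\tilde\lambda\in[-h,h]$ such that
\[
K_{\tilde\lambda}(s+\tau)\le K_\lambda(s)+h|\tau|\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{proof}
By symmetry we may take $\tau>0$. For $r\ge0$ define $\lambda_r\in[\lambda,h]$ by $e(\lambda_r)=\min\{e(\lambda)+r,e(h)\}$. It suffices to show that the Lipschitz function $r\mapsto K_{\lambda_r}(s+r)$ has derivative at most $h$ almost everywhere. This is clear where it equals $T(s+r)$. It is also clear once $\lambda_r=h$, since $K_h'\le h$.

For the remaining $r$, write $\lambda$ for $\lambda_r$ and $\xi$ for the slope of $G_\lambda$ at $s+r$. By \eqref{eq:dlambda} the derivative equals $\lambda\Psi(\xi)/\Psi(\lambda)$. We may therefore assume $0<\lambda<h$. We have $\xi\le\xi_0$, where $\xi_0>h$ is the slope at the left end $s_-$ of $\{G_\lambda\ge T\}$. So we must prove
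\begin{equation}\label{eq:goal}
\lambda\Psi(\xi_0)\le h\Psi(\lambda).
\end{equation}
The chord of $G_\lambda$ over $[s_-,\frac12]$ has slope $h$, which means that
\begin{equation}\label{eq:chord}
\int_\lambda^{\xi_0}(\xi-h)\varphi(\xi)\,d\xi=0 .
\end{equation}
Equivalently, $\varphi(\xi_0)+h\Phi(\xi_0)=\varphi(\lambda)+h\Phi(\lambda)$. With $\delta=h-\lambda\in(0,\frac12)$ this gives
\[
h\Psi(\lambda)-\lambda\Psi(\xi_0)=\delta\varphi(\lambda)-\lambda(\xi_0-h)\Phi(\xi_0).
\]

We claim that $\xi_0-h\le d:=\delta/(1-\delta)$. Regard $\int_{-\delta}^{d}te^{-ht-t^2/2}\,dt$ as a function of $\delta\in[0,\frac12]$, with $h$ fixed. It vanishes at $0$, and its derivative is
\[
\delta\bigl((1+d)^3e^{-hd-d^2/2}-e^{h\delta-\delta^2/2}\bigr)\ge\delta\bigl(e^{d}-e^{h\delta}\bigr)\ge0,
\]
where we used $(1+d)^3\ge8^d\ge e^{2d}$ for $0\le d\le1$. So the integral is nonnegative, and the claim follows from \eqref{eq:chord}.

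By \eqref{eq:mills} we now have $\Phi(\xi_0)\le\Phi(h)+d\varphi(h)\le(2+d)\varphi(\lambda)$. Since $\lambda\le\frac12-\delta$,
\[
\lambda(\xi_0-h)\Phi(\xi_0)\le\frac{(\frac12-\delta)(2-\delta)}{(1-\delta)^2}\,\delta\varphi(\lambda)\le\delta\varphi(\lambda).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The parameters that fit a given set form a compact interval. Compact intervals that meet pairwise have a common point, so it is enough to treat two sets $A\subset B$. We may assume that $\frac12\notin\partial A\cup\partial B$: otherwise move this boundary point slightly and pass to the limit.

By Lemma~\ref{lma:1d} and \eqref{eq:left}, the parameter $h$ fits all sets of measure at most $\frac12$, and $-h$ fits all sets of measure at least $\frac12$. We may thus assume $|A|<\frac12<|B|$. If $\frac12\in A$, then $P(A)\ge h(1-|A|)$ by \eqref{eq:hardy}, so every $\lambda$ fits $A$ and we are done. Likewise, every $\lambda$ fits $B$ if $\frac12\notin B$.

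It remains to consider $\frac12\in B\setminus A$. Let $(\alpha,\beta)$ be the component of $(0,1)\setminus(\partial A\cup\partial B)$ that contains $\frac12$. Let $A'$ and $B'$ be the sets that agree with $A$ and $B$ near $[\alpha,\beta]$ and have no boundary points outside this interval. The pair $(A',B')$ is one of
\[
\bigl((0,\alpha),(0,\beta)\bigr),\quad\bigl((\beta,1),(\alpha,1)\bigr),\quad\bigl(\emptyset,(\alpha,\beta)\bigr),\quad\bigl((\alpha,\beta)^c,(0,1)\bigr).
\]
In each case some $\lambda$ fits both sets. In the first two cases take $\lambda_0$ and $-\lambda_0$ from Lemma~\ref{lma:tangent}. In the last two, note that every $\lambda$ fits $\emptyset$ and $(0,1)$.

Put $\tau_A=|A|-|A'|$ and $\tau_B=|B|-|B'|$. Then $\tau_A\le\tau_B$, because $|B\setminus A|\ge\beta-\alpha$. Applying \eqref{eq:hardy} to $\mathbf 1_A-\mathbf 1_{A'}$ and $\mathbf 1_B-\mathbf 1_{B'}$ gives
\[
P(A)\ge P(A')+h|\tau_A|,\qquad P(B)\ge P(B')+h|\tau_B| .
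\]
Let $\tau$ be the point of $[\tau_A,\tau_B]$ nearest to $0$, and take $\tilde\lambda$ from Lemma~\ref{lma:shift}. With $s=|A'|+\tau\ge|A|$ we have $|\tau_A|=|\tau|+s-|A|$, and hence
\[
P(A)\ge P(A')+h|\tau|+h(s-|A|).
\]
If $s\le\frac12$, the right side is at least $K_{\tilde\lambda}(s)+h(s-|A|)\ge K_{\tilde\lambda}(|A|)$ by \eqref{eq:left}. If $s>\frac12$, we use $P(A')\ge h|A'|$ and obtain
\[
P(A)\ge h(2s-|A|)\ge h(1-|A|)\ge K_{\tilde\lambda}(|A|).
\]
Thus $\tilde\lambda$ fits $A$. The mirror argument, with $s=|B'|+\tau\le|B|$ and $|\tau_B|=|\tau|+|B|-s$, shows that $\tilde\lambda$ fits $B$.
\end{proof}

\section{Proof of Theorem \ref{thm:line} and Theorem \ref{thm:lc}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
By Lemma~\ref{lma:1d} it suffices to show that every Cheeger set is a cylinder. For log-concave $\mu$ this is contained in Theorem~\ref{thm:lc}, which is proved below. Let $h\le\frac12$, and let $E\subset\R^2$ be a subgraph of finite perimeter that is not a cylinder. Its sections $E_y$ are nested, so $\bar\mu(E_y)$ is not almost everywhere constant. By Proposition~\ref{prop:chain}, one $\lambda$ fits almost all of them. Proposition~\ref{prop:transfer} now gives
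\[
P(E)>K_\lambda(\mu(E))\ge h\min\{\mu(E),1-\mu(E)\}.
\]
Since $h_\mu\le h$, the set $E$ is not a Cheeger set. Lemma~\ref{lma:sym} completes the proof.
\end{proof}

We next recall the variational facts needed for the other two theorems. Write $w=e^{-W}$ for the density of $\mu$ on $\R^{k+1}$, and let $E$ be an isoperimetric set. Its boundary consists of a smooth hypersurface $\Sigma$ and a closed singular set of dimension at most $k-7$, which is empty for $k\le6$ \cite{Morgan}. Let $H$ be the mean curvature and $\II$ the second fundamental form of $\Sigma$. The function $H-\nabla W\cdot N$ equals a constant $\kappa$. The second variation of $P-\kappa\mu$ under a compactly supported normal velocity $\phi$ is $\cE(\phi)=-\int\phi L\phi\,d\sigma$, where
\[
L\phi=\Delta_\Sigma\phi-\nabla W\cdot\nabla_\Sigma\phi+\bigl(|\II|^2+\nabla^2W(N,N)\bigr)\phi .
\]
Stability means that $\cE(\phi)\ge0$ whenever $\int\phi\,d\sigma=0$; see \cite{RCBM,Rosales}. For smooth $\phi$ and compactly supported $\chi$, integration by parts gives
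\begin{equation}\label{eq:cut}
\cE(\chi\phi)=\int\bigl(\phi^2|\nabla_\Sigma\chi|^2-\chi^2\phi L\phi\bigr)\,d\sigma .
\end{equation}
Differentiating the weighted mean curvature along a translation by $v$ gives $L(N\cdot v)=\nabla^2W(N,v)$. With $u=N_y$, formula \eqref{eq:hess} turns this into
\begin{equation}\label{eq:jacobi}
Lu=u,\qquad LN_x=N_x-\Gamma N_x .
\end{equation}
If $E$ is a subgraph and not a cylinder, then $u\ge0$ and $u\not\equiv0$.

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
In view of Lemma~\ref{lma:sym}, suppose that $E$ is an isoperimetric subgraph and not a cylinder. By the strong maximum principle, $u>0$ on some component $\Sigma_0$ of $\Sigma$. All surface integrals below are over $\Sigma_0$, with respect to $\sigma$.

For a smooth bounded density, the regular boundary of an isoperimetric set has zero weighted capacity \cite[Theorem 3.6]{Rosales}. Thus there are compactly supported functions $0\le\chi_j\le1$ on $\Sigma_0$ with $\chi_j\to1$ and $\int|\nabla_\Sigma\chi_j|^2\to0$. Applying \eqref{eq:cut} to $(\chi_j/u)u$ gives $\cE(\chi_j)\ge-\int\chi_j^2$. As $\nabla^2W\ge0$, it follows that $\int|\II|^2<\infty$. Consequently
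\[
\int\chi_j(uLN_x-N_xLu)=-\int\nabla_\Sigma\chi_j\cdot(u\nabla_\Sigma N_x-N_x\nabla_\Sigma u)\to0 ,
\]
and \eqref{eq:jacobi} yields
\begin{equation}\label{eq:orth}
\int u\,\Gamma N_x=0 .
\end{equation}

Put $b=\int N_x/\int u\in\R^k$ and $X=N_x-ub$. Choose $b_j\to b$ so that $\chi_j(N_x-ub_j)$ has mean zero. We apply stability to its $k$ components, add the results, and let $j\to\infty$ in \eqref{eq:cut}. This gives
\[
0\ge\int X\cdot LX=\int\bigl(|X|^2-X\cdot\Gamma N_x\bigr).
\]
Now $X\cdot\Gamma N_x=X\cdot\Gamma X+u\,b\cdot\Gamma N_x-u^2\,b\cdot\Gamma b$. By \eqref{eq:orth},
\[
0\ge\int X\cdot(\Id-\Gamma)X+\int u^2\,b\cdot\Gamma b .
\]
Since $0<\Gamma\le\Id$, we conclude that $b=0$ and $(\nabla^2V)N_x=0$ on $\Sigma_0$.

The map $\nabla V$ differs from the identity by a bounded map, so it is onto. By Sard's theorem the real analytic function $\det\nabla^2V$ does not vanish identically, and it is therefore nonzero on a dense set. Since $\Sigma_0$ is locally a graph over $\R^k$, we get $N_x=0$ on $\Sigma_0$. So $\Sigma_0$ is an open subset of a hyperplane $\{y=y_0\}$, with relative boundary in the singular set. That set is too small to disconnect the hyperplane, and hence $\Sigma_0$ has full measure in it. As $E$ is a subgraph, $E=\{y<y_0\}$ and $P(E)=I(\mu(E))$.

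However, $I$ is strictly concave. The half-space $\{x_1<t\}$ of the same measure has perimeter
\[
\int I(\Phi(t-z_1))\,d\nu(z)<I(\mu(E)).
\]
This contradicts the minimality of $E$.
\end{proof}

\section{Proof of Theorem \ref{thm:span}}\label{sec:span}

Throughout this section $k\le7$, and $c,C$ denote positive absolute constants that may change from line to line. Since $w\le1/(2\pi)$, the function $m=\sqrt W$ is at least $1$. The first lemma says that a mixture is smooth at scale $1/m$, whatever its centers.

\begin{lemma}\label{lma:scale}
We have $|\nabla^jW|\le Cm^j$ for $j=1,2,3$. In particular, $|\nabla m|\le C$.
\end{lemma}

\begin{proof}
Fix $p\in\R^{k+1}$, and let the random center $Z$ have law proportional to $e^{-|p-z|^2/2}\,d\nu(z)$. Then $\mathbb E\,e^{|p-Z|^2/2}\le e^{W(p)}$, and Markov's inequality gives $\mathbb E|p-Z|^j\le Cm(p)^j$ for $j\le3$. Up to sign, and up to the term $\Id$ when $j=2$, the derivative $\nabla^jW(p)$ is the $j$-th cumulant of $p-Z$.
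\end{proof}

Let $h=h_\mu<1$, and let $E$ be a Cheeger set that is a subgraph. Since $T$ is $h$-Lipschitz, every set $F$ satisfies
\begin{equation}\label{eq:almost}
P(F)\ge P(E)-h|\mu(F)-\mu(E)| .
\end{equation}
Taking first variations shows that $|\kappa|\le h$.

\begin{lemma}\label{lma:reg}
The boundary of $E$ has no singular points. There is an absolute constant $\rho\in(0,1)$ such that, for every $p\in\Sigma$, the part of $m(p)(\Sigma-p)$ in $B(0,\rho)$ is a single graph over its tangent plane at $0$, with $C^2$ norm at most $C$. Moreover, $|\nabla_\Sigma u|\le Cmu$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $p\in\partial E$ and $\tilde E=m(p)(E-p)$. By Lemma~\ref{lma:scale}, the logarithm of the rescaled density $w(p+\cdot/m(p))/w(p)$ has $C^3$ norm at most $C$ on $B(0,1)$. By \eqref{eq:almost}, in each ball of radius $r$ inside $B(0,1)$ the set $\tilde E$ minimizes Euclidean perimeter up to an error $Cr^{k+1}$. We use two theorems on such almost minimizers \cite{Tamanini,Maggi}. They form a compact class. And if the boundary is sufficiently flat in a sufficiently small ball, then in a smaller concentric ball it is a single $C^{1,\alpha}$ graph with uniform estimates.

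We claim that the required flatness holds at $0$ at all scales below an absolute constant. Otherwise there are sets $\tilde E_j$ as above, possibly for different mixtures with the same $k$, and radii $r_j\to0$ at which flatness fails. A subsequence of $\tilde E_j/r_j$ converges to an entire perimeter minimizer in $\R^{k+1}$. This limit is a subgraph, has $0$ in its boundary, and is not a half-space.

For $k\le6$ this contradicts Simons' theorem \cite{Giusti}. For $k=7$ we use De Giorgi's argument for the Bernstein problem. A tangent cone at infinity is a minimizing subgraph, smooth away from the origin, with connected link. On the link, $N_y\ge0$ satisfies $\Delta N_y+|\II|^2N_y=0$. Integration shows that $|\II|^2N_y=0$, so $N_y$ is constant. If $N_y>0$, the cone is flat. If $N_y=0$, it is invariant under vertical translations, hence smooth at the origin and again flat. By the monotonicity formula the limit set is then a half-space. This proves the claim.

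Schauder estimates for the equation $H=\nabla W\cdot N+\kappa$ now give the $C^2$ bound. On the rescaled graph, the equation $Lu=u$ is uniformly elliptic, with Lipschitz leading coefficients and bounded lower order coefficients. Since $u\ge0$, Harnack's inequality and the interior gradient estimate give the last assertion.
\end{proof}

In particular, $|\II|\le Cm$, and the Euclidean area of $\Sigma\cap B(p,r)$ is comparable to $r^k$ for $p\in\Sigma$ and $r\le\rho/m(p)$.

\begin{proof}[Proof of Theorem~\ref{thm:span}]
Suppose that some Cheeger set is not a cylinder. By Lemma~\ref{lma:sym} there is such a set $E$ that is a subgraph with $\mu(E)\le\frac12$. We show that $h\ge c$. The idea is to locate an unstable piece of $\Sigma$ and to bound the density there from both sides.

\smallskip
\textit{Step 1: an unstable piece.} We use the IMS localization formula. Take lattice translates $\chi_j\ge0$ of one smooth function on $\R^{k+1}$, with $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le\frac12$, supported in closed balls $B_j$ of an absolute radius $R$. Let $B_j'$ be the concentric balls of radius $R+1$. By \eqref{eq:cut} and \eqref{eq:jacobi},
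\[
\sum_j\cE(\chi_ju)\le-\frac12\int u^2\,d\sigma<0 .
\]
The balls $B_j'$ have bounded overlap, so for some $j$
\[
\cE(\chi_ju)<-c\int_{B_j'}u^2\,d\sigma .
\]
Let $M$ be the value of $m$ at the center of $B_j$. On $B_j'$ we have $|m-M|\le C$ and $|W-M^2|\le CM$. Let $u_0>0$ be the maximum of $u$ on $\Sigma\cap B_j$, and put $\phi=\chi_ju/u_0$. By Lemma~\ref{lma:reg}, $u\ge u_0/2$ within distance $c/M$ of a maximum point, and $\Sigma\cap B_j$ has Euclidean area at most $CM$. Absorbing constants and powers of $M$ into $e^{CM}$, we obtain
\begin{equation}\label{eq:phi}
\begin{gathered}
0\le\phi\le1,\qquad|\nabla_\Sigma\phi|\le CM,\\
\cE(\phi)\le-e^{-M^2-CM},\qquad\sigma(B_j)\le e^{-M^2+CM}.
\end{gathered}
\end{equation}
If $\mu(E)<\frac12$, then $E$ minimizes $P-h\mu$ among all sets of nearby measure. This forces $\kappa=h$ and $\cE(\phi)\ge0$. Therefore $\mu(E)=\frac12$ and $P(E)=\frac h2$.

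\smallskip
\textit{Step 2: a lower bound for $M$.} By Lemma~\ref{lma:reg}, for $0\le t\le c/M$ the hypersurface $\{p+t\phi(p)N(p):p\in\Sigma\}$ bounds a set $E(t)$ with $E(0)=E$. Put $F(t)=P(E(t))-\kappa\mu(E(t))$, so that $F'(0)=0$ and $F''(0)=\cE(\phi)$. The area element is a smooth function of $t\phi\,\II$ and $t\nabla_\Sigma\phi$, both of size at most $CMt$. Together with Lemma~\ref{lma:scale} this gives
\[
|F'''(t)|\le CM^3\sigma(B_j),\qquad|\mu(E(t))-\mu(E)|\le Ct\,\sigma(B_j).
\]
On the other hand, $F(t)-F(0)\ge-2h|\mu(E(t))-\mu(E)|$ by \eqref{eq:almost}. Taylor's formula and \eqref{eq:phi} thus yield
\[
t\le e^{C_1M}(t^2+h),\qquad 0<t\le c/M,
\]
with an absolute constant $C_1$. After enlarging $C_1$ we may take $t=\frac12e^{-C_1M}$. Then $h\ge\frac14e^{-2C_1M}$, so
\begin{equation}\label{eq:lower}
\log(1/h)\le CM .
\end{equation}

\smallskip
\textit{Step 3: $m\ge M-C$ on all of $\Sigma$.} This is clear on $B_j'$. Let $q\in\Sigma\setminus B_j'$ and $M_1=m(q)$. A standard bump function $\psi$ on $B(q,\rho/M_1)$ has support disjoint from that of $\phi$, and it satisfies
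\[
\int\psi\,d\sigma\ge e^{-M_1^2-CM_1},\qquad\cE(\psi)\le e^{-M_1^2+CM_1}.
\]
Apply stability to $\phi-s\psi$, where $s=\int\phi\,d\sigma/\int\psi\,d\sigma$. With \eqref{eq:phi} we get
\[
e^{-M^2-CM}\le-\cE(\phi)\le s^2\cE(\psi)\le e^{-2M^2+CM}\,e^{M_1^2+CM_1}.
\]
Hence $M^2-M_1^2\le C(M+M_1)$, that is, $M_1\ge M-C$.

\smallskip
\textit{Step 4: an upper bound for $M$.} For $q\in\Sigma$ and $r=\rho/(5m(q))$, Lemma~\ref{lma:scale} and Lemma~\ref{lma:reg} give $\sigma(B(q,5r))\le C\int_{B(q,r)}m\,d\mu$. By Vitali's covering lemma and Step 3,
\[
\frac h2=\sigma(\Sigma)\le C\int_{\{m\ge M-C\}}me^{-m^2}\,dp\le Ce^{-(M-C)_+^2/4}\int\sqrt w\,dp .
\]
Let $\bar p_i$ be the median of the $i$-th coordinate under $\mu$. Cheeger's inequality for coordinate half-spaces integrates to $\mu(|p_i-\bar p_i|>r)\le e^{-hr}$. Hence $\int e^{h|p-\bar p|_\infty/2}\,d\mu\le C$, and the Cauchy--Schwarz inequality gives $\int\sqrt w\,dp\le Ch^{-(k+1)/2}\le Ch^{-4}$. It follows that
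\begin{equation}\label{eq:upper}
(M-C)_+^2\le C+20\log(1/h).
\end{equation}

\smallskip
Together, \eqref{eq:lower} and \eqref{eq:upper} force $M\le C$. Then \eqref{eq:lower} gives $h\ge c$, and any $c_0<c$ has the required property. Finally, the base of a cylindrical Cheeger set has Cheeger ratio $h_\mu\le h_{\bar\mu}$. It is therefore a Cheeger set of $\bar\mu$, and $h_\mu=h_{\bar\mu}$.
\end{proof}

\end{document}
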